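# The Approximability of Submodular Minimization with Local Non-submodular Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization, over binary variables, of a non-negative submodular function given by a value oracle plus $k$ weighted terms from a fixed finite set $\Gamma$ of non-negative potentials. For every $\Gamma$, we show that the best constant approximation ratio attainable with subexponentially many queries is exactly the integrality gap of the dual decomposition relaxation. Threshold rounding attains this gap, and we give a variational formula for it. We then classify all $\Gamma$. The best ratio in randomized polynomial time is $1$, a constant larger than $1$, $\Theta(\sqrt{k/\log k})$, between $\Omega(k/\log^3 k)$ and $O(k/\log k)$, or infinite. The last case assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and the other lower bounds are unconditional. All lower bounds hold even when the $k$ terms have pairwise disjoint scopes.

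## 1 Introduction

Submodular functions can be minimized in polynomial time, but many energies used in learning and vision also contain terms that are not submodular. Without a restriction on these terms the problem is inapproximable [13]. One remedy is to bound how far the whole objective is from being submodular [5]. Another, proposed by Kawahara, Iyer and Bilmes [14], is to leave the submodular part arbitrary and require the remainder to be simple. They add supermodular pairwise terms along a tree, prove NP-hardness, and give four algorithms, including dual decomposition and a continuous relaxation. Their approximation guarantee for minimization is a factor equal to the number of variables, for a monotone submodular part.

This model raises two questions. Which local terms can be added to a submodular function, and at what price? And can any algorithm do better than the relaxation that treats the two parts separately?

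Earlier answers cover particular constraints. Submodular vertex cover has optimal ratio $2$ [8, 12], and covering constraints of width $r$ admit ratio $r$ [12]. Hochbaum [11] obtains ratio $2$ for two-variable constraints if the objective is monotone or fractional solutions can be rounded up. Svitkina and Fleischer [17] prove bounds of order $\sqrt{n/\log n}$ for submodular sparsest cut and related problems on $n$ elements.

General results are known when there is no oracle part. Khanna et al. [15] classify Boolean constraint minimization. Under the Unique Games Conjecture, the basic linear program gives the best possible constant for languages containing equality [6], and Dalmau et al. [3] characterize when its gap is finite. An oracle part changes the picture. For example, clauses of width two admit ratio $O(\sqrt{\log n})$ without it [1], while we show that the ratio becomes polynomial with it.

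Our contributions answer both questions for every finite set of non-negative Boolean potentials. Theorem 1 shows, with no complexity assumption, that the relaxation of [14] followed by thresholding gives the optimal constant whenever a constant is possible. Theorem 2 shows that there are exactly five levels of approximability, and that the only possible polynomial growth rates are $k^{1/2}$ and $k$, up to logarithms. The nearly linear query lower bound relies on non-monotonicity, since monotone submodular functions can be learned within a factor $O(\sqrt n\log n)$ [9].

Section 2 formulates the problem and states the theorems. Section 3 gives the algorithms, and Section 4 gives the lower bounds. Section 5 completes the classification and applies it to supermodular potentials. Section 6 concludes. The formula for the optimal constant is derived in Appendix A.

**Notations and Preliminaries:** We identify sets with their characteristic vectors. A function $f$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$, and *supermodular* if $-f$ is submodular. Submodularity is preserved by sums, by complementing all variables, and by minimizing over some of the variables. A submodular function can be minimized in polynomial time, also subject to implications between variables and to fixed values [10].

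For $x\in[0,1]^V$ and $\theta\in(0,1]$, the *level set* $x^\theta$ is $\{i:x_i\ge\theta\}$. The *Lovász extension* and the *convex closure* of a set function $\phi$ are
$$\hat\phi(x)=\int_0^1\phi(x^\theta)\,d\theta,\qquad \phi^-(x)=\min_\mu\ \mathbb E_{S\sim\mu}\,\phi(S),$$
where $\mu$ ranges over distributions with marginals $x$. Both are continuous, and they coincide exactly when $\phi$ is submodular.

## 2 Non-submodular Minimization with Local Terms

Fix a finite set $\Gamma$ of non-negative rational functions, each of at most $r$ binary variables. We consider the problem
$$\min_{x\in\{0,1\}^V}E(x),\qquad E(x)=f(x)+\sum_{t=1}^k w_t\,\psi_t(x_{e_t}).\tag{1}$$
Here $f\ge0$ is submodular and given by a value oracle, $w_t\ge0$, $\psi_t\in\Gamma$, and the *scope* $e_t$ is a tuple of distinct variables. The setting of [14] has supermodular pairwise $\psi_t$ whose scopes form a tree.

All values are rational. A common denominator and an upper bound are given, and their bit lengths count towards the input size. An algorithm has *ratio* $\rho$ if, with probability at least $2/3$, its output has energy at most $\rho\cdot\mathrm{OPT}$. Hidden constants may depend on $\Gamma$.

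The continuous relaxation of (1) is
$$\mathrm{LP}=\min_{x\in[0,1]^V}L(x),\qquad L(x)=\hat f(x)+\sum_{t=1}^k w_t\,\psi_t^-(x_{e_t}).\tag{2}$$
By linear programming duality, $\mathrm{LP}$ is the dual decomposition bound with one subproblem for $f$ and one for each term. The local polytope is exact on trees [19], so in the setting of [14] it equals both lower bounds computed there. The *integrality gap* $\alpha(\Gamma)$ is the least $\alpha\ge1$ such that $\mathrm{OPT}\le\alpha\cdot\mathrm{LP}$ on all instances, or $\infty$ if there is none.

**Theorem 1.** *The following hold for every $\Gamma$ as above.*

*(a) If $\alpha(\Gamma)<\infty$, then solving (2) and returning the best level set is a deterministic polynomial-time algorithm with ratio $\alpha(\Gamma)$.*

*(b) For every constant $1\le\rho<\alpha(\Gamma)$, any randomized algorithm with ratio $\rho$ needs $2^{\Omega(k)}$ queries, even on instances with $O(k)$ variables and pairwise disjoint scopes. Here the hidden constants also depend on $\rho$.*

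*(c) $\alpha(\Gamma)$ is the least $\alpha$ for which there is a non-decreasing $\alpha$-Lipschitz map $h:[0,1]\to[0,1]$ with $h(0)=0$, $h(1)=1$ and*
$$\hat\psi(h(x))\le\alpha\,\psi^-(x)\quad\text{for all }\psi\in\Gamma\text{ and all fractional }x,\tag{3}$$
*where $h$ acts coordinatewise. If no such $\alpha$ exists, then $\alpha(\Gamma)=\infty$.*

The *zero set* of $\psi$ is $Z(\psi)=\psi^{-1}(0)$. We say that $\Gamma$ *admits* a Boolean operation if every zero set of $\Gamma$ is closed under coordinatewise application of that operation.

**Theorem 2.** *Let $k\ge2$, and let $\ell$ be an integer with $\log_2k\le\ell\le k$. The approximability of (1) is given by the first case below that applies.*

1. *Every $\psi\in\Gamma$ is submodular. Then (1) can be solved exactly in polynomial time.*
2. *$\Gamma$ admits $x\vee(y\wedge z)$ or admits $x\wedge(y\vee z)$. Then $1<\alpha(\Gamma)<\infty$, and this ratio is optimal in the sense of Theorem 1.*
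3. *$\Gamma$ admits the ternary majority. Then ratio $O(\sqrt{k/\ell})$ is attainable in randomized time $2^{O(\ell)}\mathrm{poly}$. Every algorithm making at most $2^\ell$ queries has ratio $\Omega(\sqrt{k/\ell})$.*
4. *$\Gamma$ admits $\wedge$ or admits $\vee$. Then ratio $O(k/\ell)$ is attainable in deterministic time $2^{O(\ell)}\mathrm{poly}$. Every algorithm making at most $2^\ell$ queries has ratio $\Omega\big((k/\ell)/\log^2(2k/\ell)\big)$.*
5. *Otherwise, deciding whether $\mathrm{OPT}=0$ is NP-hard.*

*The lower bounds hold for instances with $O(k)$ variables, $O(\log k)$-bit values and pairwise disjoint scopes. In cases 3–5, $\alpha(\Gamma)=\infty$.*

Taking $\ell=\Theta(\log k)$ gives the polynomial-time bounds in the abstract. The algorithms allow arbitrary scopes, while the lower bounds use disjoint ones. Thus requiring the added terms to form a forest improves none of these bounds.

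**Approaches to Optimization.** We use continuous relaxation (CR) in case 2, covering with random signs (RS) in case 3, and alternating closure (AC) in case 4. All query lower bounds come from a single submodular gadget.

## 3 Optimization

### 3.1 Continuous Relaxation (CR)

Problem (2) is a linear program for which the greedy algorithm provides a separation oracle. It can therefore be solved exactly in polynomial time [10]. A solution has at most $|V|+1$ level sets, so the next lemma proves Theorem 1(a).

**Lemma 3.** *Suppose $\alpha(\Gamma)<\infty$. Then every $x\in[0,1]^V$ has a level set $y$ with $E(y)\le\alpha(\Gamma)L(x)$.*

*Proof.* For binary $y$, define
$$p(y)=\sum_{i\ne j:\ x_i\le x_j}y_i(1-y_j)+\sum_{i:\ x_i=0}y_i+\sum_{i:\ x_i=1}(1-y_i).$$
This function is submodular, takes non-negative integer values, and vanishes exactly on the level sets of $x$. In particular, $\hat p(x)=0$.

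Replace $f$ by $f+Kp$ for an integer $K>\alpha(\Gamma)L(x)$. The result is another instance over $\Gamma$ in which $x$ still has value $L(x)$. Its optimum is at most $\alpha(\Gamma)L(x)<K$, so it is attained where $p$ vanishes. □

### 3.2 Separating the Two Parts

The other two algorithms work on a constrained form of (1). As in the alternating minimization of [14], we give the terms their own variables and charge for the Hamming distance $d_H$.

Let $c_1$ and $c_2$ be the smallest positive value and the largest value taken in $\Gamma$. A term with an empty zero set is within a constant factor of the constant $w_t$, so we remove it and add $w_t$ to $f$. Each remaining potential satisfies
$$(c_1/r)\,d_H(z,Z(\psi))\le\psi(z)\le c_2\,d_H(z,Z(\psi)).$$
Introduce a fresh tuple $y_t$ for each remaining term. These tuples form a ground set $W$ of size $N\le rk$. Define
$$g(y)=\min_x\Big[f(x)+\sum_tw_t\,d_H(x_{e_t},y_t)\Big],\qquad \mathcal F=\prod_tZ(\psi_t).$$
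The function $g$ is non-negative and submodular, and one submodular minimization evaluates it. The minimum $g^*$ of $g$ over $\mathcal F$ is $O(\mathrm{OPT})$. Conversely, for $y\in\mathcal F$, the minimizing $x$ has $E(x)=O(g(y))$. It therefore suffices to approximate $g^*$. We assume $N\ge1$ and fix a minimizer $Y^*\in\mathcal F$.

Each algorithm takes a guess $B>0$. If $B\ge g^*$, it finds a member of $\mathcal F$ of value at most $\rho B$, where $\rho\le26N$. To remove the guess, scale $g$ to be integral, try all powers of two from below $1/(26N)$ to above $\max g$, and keep the best output. This gives ratio $2\rho$, also when $g^*=0$.

### 3.3 Covering with Random Signs (RS)

Suppose that $\Gamma$ admits majority. Then $\mathcal F$ is the solution set of a 2-CNF formula [2], in which we write unit clauses as $a\vee a$. We combine the doubling of variables used in [11] with the random weights of [17].

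A set $P$ of literals is *closed* if, for every clause $a\vee b$, $\neg a\in P$ implies $b\in P$ and $\neg b\in P$ implies $a\in P$. It is *consistent* if it contains no complementary pair, in which case it is a partial assignment. Put
$$\underline P=\{i:i\in P\},\qquad\overline P=\{i:\neg i\notin P\},\qquad G(P)=g(\underline P)+g(\overline P).$$
The function $G$ is submodular, so it can be minimized over closed sets in polynomial time. The set $P^*$ of literals true in $Y^*$ is closed and has $G(P^*)=2g^*$.

**Lemma 4.** *(a) If $P$ is closed, then $P^\circ=\{a\in P:\neg a\notin P\}$ is closed and consistent, and $G(P^\circ)\le G(P)$.*

*(b) Let $P_1,\dots,P_q$ be closed consistent sets that together assign every variable. Let $Y$ give each variable its value in the first set that assigns it. Then $Y\in\mathcal F$ and $g(Y)\le\sum_jG(P_j)$.*

*Proof.* (a) Let $a\vee b$ be a clause with $\neg a\in P^\circ$. Then $b\in P$. If also $\neg b\in P$, then $a\in P$, which is impossible. So $b\in P^\circ$. The two sets of variables associated with $P^\circ$ are $\underline P\cap\overline P$ and $\underline P\cup\overline P$, and submodularity gives the inequality.

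(b) A closed consistent set satisfies every clause that it touches. Overwriting any $Y'\in\mathcal F$ by such a set $P$ therefore gives another member of $\mathcal F$, namely $\underline P\cup(\overline P\cap Y')$. Overwriting by $P_q,\dots,P_1$ in turn produces $Y$, so $Y\in\mathcal F$. The result does not depend on the initial set, and starting from $\emptyset$ gives
$$Y=\underline P_1\cup\big(\overline P_1\cap(\underline P_2\cup(\overline P_2\cap\cdots\underline P_q))\big).$$
Since $g$ is non-negative and submodular, both $g(S\cup T)$ and $g(S\cap T)$ are at most $g(S)+g(T)$. Apply this to each operation in the expression. □

**Algorithm 1** (RS). *Input:* $B$ and $\ell$.

1. Set $U\leftarrow W$.
2. While $u=|U|>\ell$, do the following with $\tau=\lfloor\sqrt{u\ell}\rfloor/2$.
   - Draw independent uniform signs $\sigma(i)$ for $i\in U$. Set $\sigma(\neg i)=-\sigma(i)$, and give all other literals weight zero.
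   - Minimize $G(P)-(3B/\tau)\sigma(P)$ over closed $P$.
   - Repeat these two steps until the minimum is negative. Abort after $24^\ell\lceil\ln 3N\rceil$ failures.
   - Record $P^\circ$ and remove the variables it assigns from $U$.
3. For each assignment of $U$, minimize $G$ over the closed sets, if any, that contain its literals and none of their negations. Record $P^\circ$ for the best set $P$ found.
4. Combine the recorded sets by Lemma 4(b).

**Proposition 5.** *If $B\ge g^*$, then with probability at least $2/3$ Algorithm 1 returns $Y\in\mathcal F$ with $g(Y)\le(2+24\sqrt{N/\ell})B$.*

*Proof.* The weight $\sigma(P^*)$ is a sum of $u$ independent signs. Split them into $\ell$ blocks, each of size at least $u/(2\ell)$. The sum $X$ over a block of size $b$ has $\mathbb EX^2=b$ and $\mathbb EX^4\le3b^2$. The Paley–Zygmund inequality and symmetry give $\Pr[X\ge\sqrt{b/2}]\ge1/24$.

Hence $\sigma(P^*)\ge\sqrt{u\ell}/2\ge\tau$ with probability at least $24^{-\ell}$. In that event the minimum is at most $2g^*-3B<0$. Each iteration therefore aborts with probability at most $1/(3N)$.

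When the minimum is negative, $\sigma(P^\circ)=\sigma(P)$ and Lemma 4(a) give
$$0\le G(P^\circ)<(3B/\tau)\,\sigma(P^\circ)\le 12Bd/\sqrt{u\ell},$$
where $d$ is the number of variables removed from $U$. Thus $d\ge1$, and there are at most $N$ iterations. Their total cost is at most
$$\sum_{u=1}^N12B/\sqrt{u\ell}\le24B\sqrt{N/\ell}.$$
Step 3 costs at most $G(P^*)\le2B$. Lemma 4(b) completes the proof. □

### 3.4 Alternating Closure (AC)

Suppose that $\Gamma$ admits $\wedge$. The case of $\vee$ follows by complementing all variables. The family $\mathcal F$ is closed under intersection. If some member contains $X$, then there is a least such member $\mathrm{cl}(X)$, which can be computed term by term.

We alternate between closure and submodular minimization. A modular penalty keeps all iterates inside $Y^*$.

**Algorithm 2** (AC). *Input:* $B$ and $\ell$.

1. Partition $W$ into groups $W_1,\dots,W_\ell$ of size at most $\lceil N/\ell\rceil$.
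2. For each vector of positive integers $(n_1,\dots,n_\ell)$ with sum at most $2\ell$, do the following.
   - Set $\lambda_i=n_jB/\ell$ for $i\in W_j$, and set $X\leftarrow\emptyset$.
   - Replace $X$ by $\mathrm{cl}(X)$. If this does not exist, discard the vector.
   - Replace $X$ by a minimizer of $g(S)+\lambda(S)$ over $S\supseteq X$.
   - Repeat the last two steps until neither changes $X$, and record $X$.
3. Return the recorded set with the least value of $g$.

There are $\binom{2\ell}{\ell}\le4^\ell$ vectors. Each needs at most $N+1$ rounds, since $X$ only grows.

**Proposition 6.** *If $B\ge g^*$, then Algorithm 2 returns $X\in\mathcal F$ with $g(X)\le(1+2\lceil N/\ell\rceil)B$.*

*Proof.* Edmonds' theorem [4] states that a submodular $p$ on a ground set $U$ with $p(\emptyset)=0$ satisfies
$$\min_Sp(S)=\max\{z(U):z\le0,\ z(S)\le p(S)\text{ for all }S\subseteq U\}.$$
Apply it on $U=W\setminus Y^*$ to $p(S)=g(Y^*\cup S)-g^*$, which is at least $-g^*$. Let $\lambda^*=-z$ for an optimal $z$, extended by zero on $Y^*$. Then $\lambda^*\ge0$, $\lambda^*(W)\le B$, and
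$$g(Y^*\cup S)+\lambda^*(S)\ge g^*\quad\text{for all }S\subseteq U.$$
The numbers $n_j=\lfloor\ell\lambda^*(W_j)/B\rfloor+1$ sum to at most $2\ell$, so the algorithm tries them. They give $\lambda_i>\lambda_i^*$ for all $i$. Consequently $g_\lambda=g+\lambda$ is strictly larger on every proper superset of $Y^*$ than on $Y^*$.

We claim that $X\subseteq Y^*$ throughout this run. The closure step is then defined and preserves the inclusion. If the minimization step returned $S\not\subseteq Y^*$, we would have
$$g_\lambda(S\cap Y^*)\le g_\lambda(S)+g_\lambda(Y^*)-g_\lambda(S\cup Y^*)<g_\lambda(S).$$
This is impossible because $S\cap Y^*\supseteq X$, and the claim follows.

At termination $X\in\mathcal F$, and $X$ minimizes $g_\lambda$ among its supersets. Hence
$$g(X)\le g_\lambda(Y^*)\le B+\lambda(W)\le B+2B\lceil N/\ell\rceil.\qquad\square$$

## 4 Lower Bounds

### 4.1 A Hidden Link

Fix $\beta\ge0$. For sets $A,C,H$, not necessarily disjoint, define
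$$\Lambda^0_{A,C}(S)=\min\{|A\cap S|,\ |C\setminus S|\},$$
$$\Lambda^H_{A,C}(S)=\min\big\{|A\cap S|,\ |C\setminus S|,\ \beta+|A\cap(S\setminus H)|+|C\cap(H\setminus S)|\big\}.$$
The first function is a soft implication from the block $A$ to the block $C$. The second lets the hidden set $H$ violate this implication at cost at most $\beta$. Related hidden-set functions appear in [9, 17].

**Lemma 7.** *Both functions are non-negative and submodular.*

*Proof.* Let $x$ be the characteristic vector of $S$. For binary $u,v$, consider
$$\sum_{A\cap H}x_i(1-u)+\sum_{A\setminus H}x_i(1-v)+\beta u(1-v)+\sum_{C\cap H}u(1-x_i)+\sum_{C\setminus H}v(1-x_i).$$
This is a directed cut function of $(x,u,v)$, so it is submodular. Its values at $(u,v)=(0,0),(1,1),(1,0)$ are the three entries of $\Lambda^H_{A,C}$. Minimizing over the sublattice $v\le u$ gives $\Lambda^H_{A,C}$, and minimizing over $v=u$ gives $\Lambda^0_{A,C}$. □

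We use the standard indistinguishability argument [17] in the following form.

**Lemma 8.** *Let $E^0$ be an instance, and let $E^H$ be a random instance that differs from it only in the oracle part. Suppose that*

- *$\Pr[E^H(S)\ne E^0(S)]\le\eta$ for every fixed $S$;*
- *$\min E^0>\rho c$;*
- *$\min E^H\le c$ with probability at least $5/6$.*

*Then any algorithm with ratio $\rho$ that makes at most $q$ queries satisfies $(q+1)\eta\ge1/2$.*

*Proof.* Fix the random bits and run the algorithm on $E^0$. Its queries and output are at most $q+1$ sets that do not depend on $H$. If $E^H$ agrees with $E^0$ on all of them, then the run on $E^H$ is identical and returns a set of energy greater than $\rho c$. The success probability on $E^H$ is thus at most $(q+1)\eta+1/6$, and it must be at least $2/3$. □

### 4.2 Optimality of the Relaxation

The next proposition turns the gap of any single instance into a query lower bound. Blowing up a fixed instance is the idea behind the symmetry gap [18], which [6] applies to multiway partitioning and relates to integrality gaps. Here the copies are joined by hidden links, and no symmetry or smoothing is needed.

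**Proposition 9.** *Fix an instance with $k_0$ terms and values $\mathrm{OPT}$ and $\mathrm{LP}$, and fix a rational $\varepsilon>0$. For every $m$ there are instances $E^0$ and $E^H$, with $H$ random, that have $O(m)$ variables and the same $k_0m$ terms on disjoint scopes, such that*

- *$\min E^0\ge m\cdot\mathrm{OPT}$;*
- *$\min E^H\le m(\mathrm{LP}+\varepsilon)$ with probability $1-e^{-\Omega(m)}$;*
- *$\Pr[E^H(S)\ne E^0(S)]\le e^{-\Omega(m)}$ for every fixed $S$.*

*The hidden constants depend on the instance and on $\varepsilon$.*

*Proof.* Call $\phi_0=f$ and $\phi_t=w_t\psi_t$ the *components* of the instance, and let $K$ be a positive integer bounding their values. Let $x$ solve (2). For each component choose a distribution $\mu_t$ on its scope that has marginals given by $x$ and attains the convex closure. The expected values of the components then sum to $\mathrm{LP}$.

Make $m$ copies of every component, each on its own fresh variables, and let $F$ be the sum of all copies. Let $W_i$ be the set of all copies of the variable $i$, so that $|W_i|\le(k_0+1)m$. Obtain $H$ by sampling each copy of $\phi_t$ independently from $\mu_t$. With $\beta=\varepsilon m/(2K|V|)$, set
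$$E^0=F+K\sum_{i\in V}\Lambda^0_{W_i,W_i},\qquad E^H=F+K\sum_{i\in V}\Lambda^H_{W_i,W_i}.$$
The copies of $f$ and the links form the oracle part.

For the first claim, fix $S$ and let $y_i$ be its majority value on $W_i$, breaking ties arbitrarily. The number of minority elements is $\sum_i\Lambda^0_{W_i,W_i}(S)$. A copy of $\phi_t$ with no minority element costs $\phi_t(y)$, and any other copy costs at least $\phi_t(y)-K$. Each element lies in just one copy. Therefore $E^0(S)\ge mE(y)\ge m\cdot\mathrm{OPT}$.

For the second claim, the links contribute at most $K|V|\beta=\varepsilon m/2$ to $E^H(H)$. The remainder $F(H)$ is a sum of $(k_0+1)m$ independent bounded variables and has mean $m\cdot\mathrm{LP}$. Hoeffding's inequality gives the claim.

For the third claim, the last entry of $\Lambda^H_{W_i,W_i}(S)$ is $\beta+D_i$, where $D_i=|(S\triangle H)\cap W_i|$. The elements of $W_i$ lie in different copies, so they belong to $H$ independently, each with probability $x_i$. Thus
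$$\mathbb ED_i=(1-x_i)|W_i\cap S|+x_i|W_i\setminus S|\ge\Lambda^0_{W_i,W_i}(S).$$
The two links can differ at $S$ only if $D_i<\mathbb ED_i-\beta$. By Hoeffding's inequality, this has probability at most $\exp(-2\beta^2/|W_i|)=e^{-\Omega(m)}$. Sum over $i\in V$. □

*Proof of Theorem 1(b).* Since $\rho<\alpha(\Gamma)$, some instance and some $\varepsilon>0$ satisfy $\mathrm{OPT}>\rho(\mathrm{LP}+\varepsilon)$. Apply Proposition 9 with $m=\lfloor k/k_0\rfloor$, and then Lemma 8. □

### 4.3 Polynomial Lower Bounds

Call a Boolean relation *definable* if it is an existentially quantified conjunction of zero sets of $\Gamma$, implications, and constraints $a=0$ or $a=1$. Equality is a pair of implications.

**Lemma 10.** *Fix a definable relation $R$. Given $m$ constraints of type $R$ and a number $M>0$, one can construct an instance $\Pi$ of (1) with $O(m)$ auxiliary variables and $O(m)$ terms on disjoint scopes, with the following properties. Every value of $\Pi$ is zero or at least $M$. An assignment extends to a zero of $\Pi$ exactly when it satisfies the constraints.*

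*Proof.* Expand each constraint by its definition. Move each occurrence of a zero set to fresh variables, tied to the old ones by equalities. Represent $Z(\psi)$ by the term $(M/c_1)\psi$. Represent $a\to b$, $a=0$ and $a=1$ by $Ma(1-b)$, $Ma$ and $M(1-a)$. These three functions are submodular and go into the oracle part. □

In the next two propositions, $\ell$ is as in Theorem 2. We may assume that $k/\ell$ exceeds a large constant, since the bounds are otherwise trivial.

**Proposition 11.** *If $a\ne b$ is definable, then every algorithm making at most $2^\ell$ queries has ratio $\Omega(\sqrt{k/\ell})$.*

*Proof.* Let $W$ consist of $m$ disjoint pairs, and require exactly one element from each pair. Let $\Pi$ enforce these constraints with $M=m$. Choose $m=\Theta(k)$ so that $\Pi$ has at most $k$ terms. Let $H$ contain an independent uniform element of each pair. With $\beta=\lceil3\sqrt{m\ell}\rceil$, set
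$$E^0=\Pi+\Lambda^0_{W,W},\qquad E^H=\Pi+\Lambda^H_{W,W}.$$
Then $\min E^0\ge m$ and $\min E^H\le\beta$.

For fixed $S\subseteq W$, the number $|S\triangle H|$ is $m$ plus one independent uniform sign for each pair that $S$ splits. Since $\Lambda^0_{W,W}\le m$, the links differ with probability at most $\exp(-\beta^2/(2m))\le e^{-4\ell}$. As $(2^\ell+1)e^{-4\ell}<1/2$, Lemma 8 excludes every ratio below $m/\beta$. □

The nearly linear bound uses a sequence of links. The hidden set doubles in size from one layer to the next, but pays at most $\beta$ for each link.

**Proposition 12.** *If $c\to(a_1\vee a_2\vee a_3\vee a_4)$ is definable, then every algorithm making at most $2^\ell$ queries has ratio $\Omega\big((k/\ell)/\log^2(2k/\ell)\big)$.*

*Proof.* Put $\beta=4\ell$ and $m=\beta2^T$, where $T$ is chosen below. For $t=0,\dots,T$, layer $t$ has a set $C_t$ of $m$ *gates* and a set $A_t$ of $4m$ *inputs*, four for each gate. A set $S$ is feasible if every gate in $S$ has one of its inputs in $S$. Let $\Pi$ enforce these $(T+1)m$ constraints with $M=m$.

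Choose $T$ as large as possible subject to having at most $k$ constraints and at most $k$ terms. Then $(T+1)2^T=\Theta(k/\ell)$. Define
$$g^H(S)=|A_0\cap S|+\sum_{t=1}^T\Lambda^H_{A_t,C_{t-1}}(S)+|C_T\setminus S|,$$
and define $g^0$ in the same way using $\Lambda^0$. Let $E^H=\Pi+g^H$ and $E^0=\Pi+g^0$.

*The optimum of $E^0$ is at least $m$.* Infeasible sets pay at least $m$ in $\Pi$. For feasible $S$, put $p_t=|A_t\cap S|$ and $q_t=|C_t\setminus S|$. Then $p_t+q_t\ge m$, and
$$g^0(S)=p_0+\min(q_0,p_1)+\dots+\min(q_{T-1},p_T)+q_T.$$
The first summand is a $p$ and the last is a $q$. Some two consecutive summands therefore equal $p_t$ and $q_t$, and they add up to at least $m$.

*The optimum of $E^H$ is at most $(T+1)\beta$.* To choose $H$, divide $C_t$ into $\beta2^t$ blocks of $2^{T-t}$ gates. Independently in each block of each layer, choose a uniform gate and a uniform one of its inputs, and put both in $H$. Then $H$ is feasible, $|A_0\cap H|=\beta$, and $C_T\subseteq H$. Each link costs at most $\beta$ at $H$.

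*The oracles rarely differ.* Fix $S$ and $t\ge1$, and let $s=\Lambda^0_{A_t,C_{t-1}}(S)$. Fix subsets $A'\subseteq A_t\cap S$ and $C'\subseteq C_{t-1}\setminus S$ of size $s$. Put $X=|A'\cap H|$ and $Y=|C'\cap H|$. The last entry of the hidden link is at least $\beta+s-X+Y$, so the links can differ only if $X-Y>\beta$.

Each of $X$ and $Y$ is a sum of independent Bernoulli variables, one for each block. The two are independent because they concern different layers. Their means are $\mu=s2^{t-T}/4$ and $s2^{t-1-T}=2\mu$. A Bernoulli variable $\xi$ with mean $\pi$ has $\mathbb E2^\xi\le e^\pi$ and $\mathbb E2^{-\xi}\le e^{-\pi/2}$. Hence
$$\mathbb E\,2^{X-Y}\le e^\mu e^{-\mu}=1,$$
and Markov's inequality gives $\Pr[X-Y>\beta]\le2^{-\beta}$.

Since $T\le k\le2^\ell$, we can take $\eta=T2^{-4\ell}\le2^{-3\ell}$. Then $(2^\ell+1)\eta<1/2$. Lemma 8 excludes every ratio below
$$\frac{m}{(T+1)\beta}=\frac{2^T}{T+1}=\Omega\Big(\frac{k/\ell}{\log^2(2k/\ell)}\Big).\qquad\square$$

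## 5 Arbitrary Local Potentials

### 5.1 Proof of the Classification

We use three standard facts. A *clone* is a set of operations that contains the projections and is closed under composition.

- A non-empty relation is an existentially quantified conjunction of given relations and equalities if and only if every operation preserving the given relations preserves it [7].
- Consider a clone of monotone idempotent Boolean operations that contains neither $x\vee(y\wedge z)$ nor $x\wedge(y\vee z)$. It is generated by majority, by $\wedge$, or by $\vee$, or it contains only projections [16].
- A relation closed under $x\vee(y\wedge z)$ is a conjunction of positive clauses, implications and negative unit clauses [2].

*Proof of Theorem 2.* Case 1 is submodular minimization.

In case 2, after complementing all variables if necessary, $\Gamma$ admits $x\vee(y\wedge z)$. Let $h(t)=\min(1,rt)$, and identify each clause with its $0/1$ violation function $\chi$. Implications and negative unit clauses satisfy $\hat\chi(h(x))\le r\chi^-(x)$, because $h$ is non-decreasing and $r$-Lipschitz with $h(0)=0$. For a positive clause, with $i$ ranging over its at most $r$ variables,
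$$\hat\chi(h(x))=\big(1-r\max_ix_i\big)_+\le\Big(1-\sum_ix_i\Big)_+\le\chi^-(x).$$
If $\chi_1,\dots,\chi_p$ define $Z(\psi)$, then $\psi\le c_2\sum_j\chi_j$ and $\sum_j\chi_j\le p\psi/c_1$. Consequently
$$\hat\psi(h(x))\le c_2r\sum_j\chi_j^-(x)\le c_2r\Big(\sum_j\chi_j\Big)^-(x)\le\frac{c_2rp}{c_1}\,\psi^-(x).$$
By Theorem 1(c), $\alpha(\Gamma)$ is finite. If it were $1$, the map in Theorem 1(c) would be the identity. Then (3) would give $\hat\psi=\psi^-$ for every $\psi\in\Gamma$, which is case 1.

For the remaining cases, let $\mathcal C$ be the clone of operations preserving all zero sets, implication, and both constants. These are exactly the monotone idempotent operations admitted by $\Gamma$. The second fact leaves the following possibilities.

In case 3, $\mathcal C$ is generated by majority, which preserves $a\ne b$. This relation is therefore definable. Section 3.2 and Propositions 5 and 11 give the bounds.

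In case 4, the upper bound follows from Section 3.2 and Proposition 6. For the lower bound, we may assume by complementation that $\mathcal C$ is generated by $\vee$. This operation preserves the relation in Proposition 12, so that relation is definable.

In case 5, $\mathcal C$ contains only projections, so every non-empty relation is definable. Lemma 10, applied to the relation "exactly one of three", reduces the NP-hard problem 1-in-3-SAT to deciding whether $\mathrm{OPT}=0$.

In each of cases 3–5, Proposition 11 or 12 rules out a constant ratio with polynomially many queries. Theorem 1(a) then gives $\alpha(\Gamma)=\infty$. □

### 5.2 Application to Supermodular Potentials

For each pairwise potential allowed in [14], the optimal constant has a closed form.

**Corollary 13.** *Let $\psi\ge0$ be pairwise and strictly supermodular. Let $a\ge b$ be the values $\psi(0,0)$ and $\psi(1,1)$ in sorted order, and let $s=\psi(0,1)+\psi(1,0)$. If $s>0$, then*
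$$\alpha(\{\psi\})=\max\Big\{\frac{2a}{s+a-b},\ \frac{2b}{s}\Big\}.$$
*If $s=b=0$, then $\alpha(\{\psi\})=2$. If $s=0<b$, then $\{\psi\}$ is in case 3.*

*Proof.* By complementation, assume $\psi(0,0)=a$. A map $h$ as in Theorem 1(c) has $p=h(1/2)\le\min(1,\alpha/2)$. At the point $(1/2,1/2)$, condition (3) reads $(1-p)a+pb\le\alpha s/2$. It follows that
$$2b\le\alpha s\qquad\text{and}\qquad2a\le\alpha(s+a-b).\tag{4}$$

Conversely, suppose that (4) holds. Then $\alpha>1$, since $s<a+b$. Take $p=\min(1,\alpha/2)$, and let $h$ be linear on both halves of $[0,1]$ with $h(1/2)=p$. This map is $\alpha$-Lipschitz.

The diagonals and midlines cut the unit square into eight triangles, and both sides of (3) are affine on each. It suffices to check their vertices. The corners of the square are immediate, the edge midpoints follow from $1-p\le p\le\alpha/2$, and the center follows from (4).

Thus $\alpha(\{\psi\})$ is the least solution of (4). If $s=0<b$, there is no solution, and the zero set is disequality, which is closed under majority. □

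Case 4 never occurs when all potentials are supermodular. To see this, let $S\subseteq X\subseteq T$, where $S$ and $T$ are zeros of a non-negative supermodular $\psi$. Then
$$\psi(X)+\psi(S\cup(T\setminus X))\le\psi(S)+\psi(T)=0,$$
so $X$ is also a zero. Since $x\wedge y\le x\wedge(y\vee z)\le x$, a zero set closed under $\wedge$ is then closed under $x\wedge(y\vee z)$. The argument for $\vee$ is symmetric.

The following table gives examples with a single potential. Brackets denote indicators.

| Potential | Best ratio in randomized polynomial time |
|---|---|
| $[x_1\ne x_2]$ | $1$ |
| $1+\gamma[x_1=x_2]$, with $\gamma>0$ | $1+\gamma$ |
| $x_1x_2$ | $2$ |
| $[x_1=x_2]$ | $\Theta(\sqrt{k/\log k})$ |
| $x_1x_2(1-x_3)$ | between $\Omega(k/\log^3k)$ and $O(k/\log k)$ |
| $[x_1=x_2=x_3]$ | no finite ratio, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |

## 6 Conclusions

For a non-negative submodular oracle plus terms from a finite set of non-negative Boolean potentials, the worst-case approximability is governed by the potentials. All of our lower bounds already hold for terms that do not overlap. Whenever a constant ratio is possible, the continuous relaxation with thresholding attains the best one. Our bounds are exact in cases 1 and 2 and tight up to a constant in case 3. In case 4 they leave a factor $\log^2(2k/\ell)$, which we have not closed.

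## A Derivation of the Formula in Theorem 1(c)

The argument follows the use of Lipschitz rounding and Farkas' lemma in [3]. Lemma 3 reduces the possible roundings to thresholds, which gives the exact constant.

First suppose that $\alpha$ and $h$ satisfy the conditions of Theorem 1(c). Draw $U$ uniformly from $(0,1]$, and put $\theta=\min\{t:h(t)\ge U\}$. Then $\theta$ has distribution function $h$, and hence density at most $\alpha$. Moreover, $x_i\ge\theta$ exactly when $h(x_i)\ge U$. Using $f\ge0$ and (3), we obtain
$$\mathbb Ef(x^\theta)\le\alpha\hat f(x),\qquad\mathbb E\psi_t(x^\theta_{e_t})=\hat\psi_t(h(x_{e_t}))\le\alpha\psi_t^-(x_{e_t}).$$
Thus $\mathrm{OPT}\le\alpha L(x)$ for all instances and all $x$, so $\alpha(\Gamma)\le\alpha$.

Conversely, let $\alpha=\alpha(\Gamma)$ be finite, and fix an integer $q\ge1$. Call a vector a *grid point* if its coordinates lie in $\{0,1/q,\dots,1\}$. We claim that some probability vector $(\nu_1,\dots,\nu_q)$ satisfies
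$$\nu_j\le\frac\alpha q\ \text{ for all }j,\qquad\sum_j\nu_j\,\psi(z^{j/q})\le\alpha\psi^-(z)\ \text{ for all }\psi\in\Gamma\text{ and grid points }z.\tag{5}$$
If not, Farkas' lemma gives non-negative multipliers $u_j$ and $w_{\psi,z}$ such that, for every $j$,
$$u_j+\sum_{\psi,z}w_{\psi,z}\,\psi(z^{j/q})>\alpha\Big(\frac1q\sum_iu_i+\sum_{\psi,z}w_{\psi,z}\,\psi^-(z)\Big).\tag{6}$$
The inequalities are strict, so we may take the multipliers to be rational.

Create $r$ variables for each grid value, and let $\bar x$ assign to each variable its grid value. Let $v_j$ be one of the variables with value $j/q$, and define the non-negative submodular function
$$f(y)=\sum_{j=1}^qu_j\,y_{v_j}(1-y_{v_{j-1}}).$$
For each pair $(\psi,z)$, add the term $w_{\psi,z}\psi$ on distinct variables whose values under $\bar x$ are $z$.

The level sets of $\bar x$ are $\bar x^{j/q}$ for $j=1,\dots,q$. The left side of (6) is $E(\bar x^{j/q})$, and the right side is $\alpha L(\bar x)$. This contradicts Lemma 3 and proves the claim.

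Let $h_q$ be the piecewise linear map with $h_q(j/q)=\nu_1+\dots+\nu_j$ for $j=0,\dots,q$. By (5), it is non-decreasing and $\alpha$-Lipschitz, fixes $0$ and $1$, and satisfies (3) at all grid points. By the Arzelà–Ascoli theorem, a subsequence converges uniformly as $q\to\infty$. The limit $h$ is non-decreasing and $\alpha$-Lipschitz and fixes $0$ and $1$. Since $\hat\psi$ and $\psi^-$ are continuous, $h$ satisfies (3) everywhere. □
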